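# Global Stochastic Compositional Optimization under Nonconvex Compositional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic programs whose objective and constraints are smooth nondecreasing functions of convex expectations. Neither the outer functions nor the compositions need be convex, and the feasible set may have exponentially many components. We show that an exactly feasible point that is globally $\epsilon$-optimal, relative to the $\epsilon$-tightened problem, can be found from $O(\epsilon^{-5/2})$ samples of the inner functions. The bound does not depend on the dimension, the number of inner functions, or the number of constraints. For a fixed number of constraints, random outer functions require a further $O(\epsilon^{-3})$ samples. Both bounds are optimal up to constants, already for one constraint. The method reuses samples and makes $e^{O(1/\epsilon)}$ oracle calls, and $e^{\Omega(1/\epsilon)}$ calls are necessary. Without constraints, and with a known outer function, $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples suffice. Hence, in contrast with the convex case, a single compositional constraint changes the exponent of the sample complexity.

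## I. Introduction

The subject of this paper is the problem
$$
\begin{aligned}
\min_{x\in\mathcal X}\quad &F(x):=\mathbb E_\zeta\big[\ell_0(\mathbb E_\xi[g(x;\xi)];\zeta)\big]\\
\text{s.t.}\quad &L_j(x):=\mathbb E_\zeta\big[\ell_j(\mathbb E_\xi[g(x;\xi)];\zeta)\big]\le 0,\qquad 1\le j\le J,
\end{aligned}\tag{$\mathcal P$}
$$
where $\mathcal X\subset\mathbb R^n$ is convex and $g$ takes values in $\mathbb R^m$. This is the model of Thomdapu, Harshvardhan and Rajawat [1], with their two inner maps stacked into one. We call a draw of $\xi$ an *inner sample* and a draw of $\zeta$ an *outer sample*. An *oracle call* returns the values and derivatives for one sample at one point.

For convex $F$ and $L_j$, it was shown in [1] that $O(\epsilon^{-4})$ samples give error $\epsilon$ and no violation in expectation. This equals the unconstrained bound of [2]. However, composition readily destroys convexity. Products, ratios and saturating penalties of convex expectations are generally nonconvex, even when they increase with each expectation. We ask how much data is needed to solve such problems globally, and whether constraints remain free.

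As in [1], the benchmark is a tightened problem. Let
$$F_\epsilon=\min\{F(x):x\in\mathcal X,\ L_j(x)\le-\epsilon\ \text{for all } j\}.$$
We call $\hat x\in\mathcal X$ an **$\epsilon$-solution** if
$$L_j(\hat x)\le0\quad(1\le j\le J),\qquad F(\hat x)\le F_\epsilon+\epsilon .$$
Shifting the constraints by $\epsilon$ gives the other usual criterion, $L_j(\hat x)\le\epsilon$ and $F(\hat x)\le F^\star+\epsilon$, where $F^\star$ is the optimal value.

Our contributions are as follows.

- We find an $\epsilon$-solution with $O(\epsilon^{-5/2})$ inner samples, uniformly in $n$, $m$ and $J$. No multiplier bound is needed.
- We prove matching lower bounds on inner and outer samples for $J=1$, and determine the order of the logarithm of the oracle complexity.
- We show that the inner exponent drops from $5/2$ to $2$ when $J=0$ and the outer function is known.

### A. Related Work

For convex inner functions and convex monotone outer functions, $O(\epsilon^{-2})$ samples suffice both without constraints [3] and with them [4]. Our structural assumption is theirs with convexity of the outer functions removed. For general nonconvex problems, compositional and constrained methods such as [5]–[7] guarantee approximate stationarity or KKT conditions.

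Global guarantees follow from uniform convergence, as in the analysis of scalarized risks in [8], [9]. For convex Lipschitz losses, uniform convergence needs $\Omega(n/\epsilon^2)$ samples [10]. Deterministic global methods exploit a small number of inner functions [11] or of directions of negative curvature [12], at a cost exponential in that number. Here neither number is bounded. We know of no earlier global sample bound for $(\mathcal P)$ that is free of both $n$ and $m$.

Several tools are borrowed. Optimal values of convex programs can be estimated without uniform convergence [13]. Nonnegative linearization errors were used to control variance in [14]. Chaining with relative entropies appears in [15], and the passage from regret bounds to tail bounds in [16]. We also use recursive difference estimators [17] and constraint switching [18]. The disjoint caps in our lower bounds follow [10].

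Sec. II gives examples and Sec. III presents the method and the theorems. All proofs are in the appendices.

**Notation:** Norms are Euclidean unless marked. Inequalities, $|\cdot|$ and $[\cdot]_+$ act coordinatewise on vectors. The rows of the $m\times n$ matrix $A(x;\xi)$ are subgradients of the $g_i(\cdot;\xi)$. Bars denote expectations, as in $\bar g,\bar A,\bar\ell_j$, and $\ell=(\ell_0,\dots,\ell_J)$. Projection onto $\mathcal X$ is $\Pi$. The letter $C$ denotes constants that depend only on the failure probability $\delta$ and may change between occurrences.

## II. Motivating Examples

### A. Queuing systems

Suppose queue $i$ has Poisson arrivals of rate $r_i$ and a service time $S_i(x;\xi)\ge0$ that is convex in the design $x$. Its mean waiting time is
$$\frac{r_i\,\mathbb E[S_i^2]}{2(1-r_i\,\mathbb E[S_i])}.$$
This increases with two convex expectations but need not be convex. Minimizing the average delay of one class of queues, subject to a limit for another class, has the form $(\mathcal P)$.

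### B. Fair learning

Let $R_1(x),\dots,R_M(x)$ be convex group risks. A limit on the fraction of groups with risk above $r$ can be written as $M^{-1}\sum_i S(R_i(x)-r)\le\tau$, with $S$ a smooth step. No convex relaxation of $S$ is needed here.

Both examples average $M$ smooth functions, each of a few expectations. We scale the inner functions by $M^{-1/2}$ and smoothly clip the outer arguments. For bounded Lipschitz data, and loads bounded away from one, the constants in Sec. III-B are then independent of $M$.

## III. Perturbed Compositional Gradient Method

### A. Algorithm

Under the assumptions below, convexity of $\bar g$, monotonicity and smoothness give
$$
\bar\ell_j(\bar g(x'))\ge\bar\ell_j(\bar g(x))+\langle\nabla\bar\ell_j(\bar g(x)),\bar A(x)(x'-x)\rangle-\tfrac12\|\bar A(x)(x'-x)\|^2 .
$$
Thus negative curvature acts only through the inner Jacobian. We add Gaussian noise to the outer gradient. With probability $e^{-O(1/\epsilon)}$, the noise imitates a drift that cancels this curvature along the way to a global solution. Repeated runs on the same data give a list of candidates, which we then validate.

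Let $s\ge2$ be a power of two and $\kappa=\lceil\log(J+2)\rceil$. For an objective level $\tau$, put $\tau_0=\tau$, $\tau_j=-\epsilon$ for $j\ge1$, and
$$\Phi_\tau(v)=\max_{0\le j\le J}\{\bar\ell_j(v)-\tau_j\}.$$

Each visited point $p$ carries estimates $y(p)$ of $\bar g(p)$ and $z(p)$ of $\bar\ell(y(p))$. To *link* $p$ to an earlier point $p'$ with batch $b$, use samples not yet used in the run to set
$$
\begin{aligned}
y(p)&=y(p')+\frac1b\sum_{r=1}^{b}\big[g(p;\xi_r)-g(p';\xi_r)\big],\\
z(p)&=z(p')+\frac1{b\kappa}\sum_{r=1}^{b\kappa}\big[\ell(y(p);\zeta_r)-\ell(y(p');\zeta_r)\big].
\end{aligned}
$$
To *restart* at $p$, use the same formulas with all terms involving $p'$ deleted.

**Algorithm 1 (one run at level $\tau$).** Fix $x_1=c_1\in\mathcal X$. For blocks $k=1,\dots,s^2$:

1. If $k\equiv1\pmod s$, restart at $c_k$ with batch $s^4$. Otherwise link $c_k$ to $c_{k-1}$ with batch $s^3$.
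2. For $t=(k-1)s^2+1,\dots,ks^2$:
   - If $t\equiv1\pmod s$, link $x_t$ to $c_k$ with batch $s^2$. Otherwise link $x_t$ to $x_{t-1}$ with batch $s$. Call the estimates $y_t,z_t$.
   - Choose $j_t\in\arg\max_j(z_{t,j}-\tau_j)$. Take new samples $\xi_t,\zeta_t$ and $\gamma_t\sim\mathcal N(0,I_m)$.
   - Set $x_{t+1}=\Pi(x_t-s^{-2}d_t)$, where
$$d_t=A(x_t;\xi_t)^{\mathsf T}\big(\nabla\ell_{j_t}(y_t;\zeta_t)+\gamma_t\big)+x_t-c_k .$$
3. Let $c_{k+1}$ be the average of the $x_t$ in block $k$.

A run uses at most $5s^5$ inner samples and $5\kappa s^5$ outer samples.

Let $\mathcal B=\{v\in\mathbb R^m:\|v\|\le3\}$ and $\mathcal W=\{w\ge0:\|w\|\le2\}$. For convex $q$, define
$$V(q)=\min_{x\in\mathcal X,\,v\in\mathcal B}\big\{q(v)+2\|[\bar g(x)-v]_+\|\big\}.\tag{1}$$
Let $\hat V(q)$ be the same value with a sample mean $\hat g$ in place of $\bar g$.

**Algorithm 2.**

1. *Explore.* For each multiple $\tau$ of $s^{-2}$ in $[-2,2]$, run Algorithm 1 a total of $\lceil e^{C_0s^2}\rceil$ times. All runs share the same samples and have independent Gaussian vectors. List all pairs $(\tau,y)$, where $y$ is the projection of some $y_t$ onto the unit ball.
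2. *Validate.* Form means $\hat g$ from $s^5$ new inner samples and $\hat\ell$ from $s^4(s^2+\kappa)$ new outer samples. Associate with each pair the convex function
$$q(v)=\max_j\{\hat\ell_j(y)+\langle\nabla\hat\ell_j(y),v-y\rangle-\tau_j\}+\|v-y\|^2 .\tag{2}$$
Compute $\hat V(q)$ to accuracy $s^{-2}$. Among pairs with computed value at most $\epsilon/4$, select one with the smallest $\tau$. If there is none, report failure.
3. *Refine.* For the selected $q$, run $s^4$ steps of projected stochastic descent–ascent, with new inner samples, on
$$\min_{x\in\mathcal X,\,v\in\mathcal B}\ \max_{w\in\mathcal W}\ q(v)+\langle w,\bar g(x)-v\rangle .\tag{3}$$
Output the average $\hat x$ of the $x$-iterates.

Step 2 uses only the values $\hat V(q)$. The empirical minimizers may overfit and are discarded.

### B. Assumptions

**A1.** All samples are independent, with fixed laws for $\xi$ and $\zeta$. The set $\mathcal X$ is convex and compact, with diameter at most $1$.

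**A2.** Each $g_i(\cdot;\xi)$ is convex. Its absolute value and the norm of its measurable subgradient selection are at most $G_i$ on $\mathcal X$, where $G_i>0$ and $\sum_iG_i^2\le1$.

**A3.** Each $\ell_j(\cdot;\zeta)$ is $1$-Lipschitz on $\mathbb R^m$, has a $1$-Lipschitz gradient, and satisfies $|\ell_j(0;\zeta)|\le1$. Each $\bar\ell_j$ is coordinatewise nondecreasing.

Other constants reduce to these by scaling. A2 implies that $\|g\|\le1$, that $\|A\|_F\le1$, and that $g(\cdot;\xi)$ is $1$-Lipschitz.

These assumptions are not comparable with those of [1]. We drop convexity of $F$ and $L_j$. In exchange we require inner convexity, outer monotonicity, and almost sure coordinatewise bounds in place of moment bounds.

### C. Sample Complexity

**Theorem 1 (Global solution).** *For every $\delta\in(0,1)$ there are constants $C_0,C_1$ with the following property. Suppose A1–A3 hold, $\epsilon\in(0,1)$, and the $\epsilon$-tightened problem is feasible. Let $s$ be the smallest power of two with $s^2\ge C_1/\epsilon$. Then Algorithm 2 returns an $\epsilon$-solution with probability at least $1-\delta$. It uses at most*
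$$C\epsilon^{-5/2}\ \text{inner samples},\qquad C(\epsilon^{-3}+\kappa\epsilon^{-5/2})\ \text{outer samples},\qquad \kappa e^{C/\epsilon}\ \text{oracle calls}.$$

**Theorem 2 (Lower bounds).** *There is $c>0$ such that the following holds for all small $\epsilon$. Consider problems satisfying A1–A3 with $J=1$, $n,m=O(1/\epsilon)$ and $F_\epsilon=F^\star$. Any algorithm that returns an $\epsilon$-solution with probability at least $1/2$ on all of them needs, in the worst case:*

*(a) $c\epsilon^{-5/2}$ inner samples, even if the outer functions are known;*

*(b) $c\epsilon^{-3}$ outer samples, even if $\bar g$ is known;*

*(c) $e^{c/\epsilon}$ oracle calls.*

*Parts (a) and (b) hold even if each sample reveals its entire function.*

Part (c) shows that reusing data is essential. A method that queries each sample only a bounded number of times needs exponentially many samples.

**Theorem 3 (No constraints).** *Suppose A1–A3 hold, $J=0$, and $f=\bar\ell_0$ is known. Form $\hat g$ from $N\ge2$ samples, let $x'$ globally minimize $f\circ\hat g$, and put $\hat y=\hat g(x')$. Run Step 3 of Algorithm 2 for $N$ steps with $q(v)=f(v)+\|v-\hat y\|^2$. Then, with probability at least $1-\delta$,*
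$$F(\hat x)-F^\star\le C\,\frac{\log N}{\sqrt N}.$$

The table compares the numbers of inner samples when the outer functions are known. The lower bound of order $\epsilon^{-2}$ is the classical one for linear objectives.

| Outer functions | $J=0$ | Fixed $J\ge1$ |
|---|---|---|
| Convex and nondecreasing | $\Theta(\epsilon^{-2})$ [3] | $\Theta(\epsilon^{-2})$ [4] |
| Nondecreasing | $\epsilon^{-2}$ up to $\log^2(1/\epsilon)$ | $\Theta(\epsilon^{-5/2})$ |

## IV. Conclusion

Smooth monotone compositions of convex expectations can be optimized globally from a number of samples that is independent of both dimensions. With compositional constraints, the exact exponents are $5/2$ for inner samples and $3$ for outer samples. For $J=0$, we leave open whether the logarithm in Theorem 3 is needed, and how many outer samples are optimal.

## Appendix A: Preliminary Results

We use four standard facts.

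**Projected gradient steps.** If $x_{t+1}=\Pi(x_t-\eta d_t)$, then for all $x\in\mathcal X$,
$$\sum_t\langle d_t,x_t-x\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|d_t\|^2.\tag{4}$$

**Relative entropy.** Adding predictable shifts $r_t$ to independent standard Gaussian vectors gives a law with relative entropy $\frac12\sum_t\mathbb E\|r_t\|^2$ with respect to the original law. The expectation is under the shifted law. Also,
$$\mathbb E_\rho Z\le \mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^Z.\tag{5}$$
Taking $Z=\mathbf 1_E\log(1/\pi(E))$ shows that
$$\rho(E)\ge\tfrac12\quad\Longrightarrow\quad\pi(E)\ge\tfrac14e^{-2\mathrm{KL}(\rho\|\pi)}.\tag{6}$$

**Concentration** [20]. Martingale differences $\Delta_r\in\mathbb R^{J+1}$ satisfy
$$\mathbb E\Big\|\sum_r\Delta_r\Big\|_\infty^2\le C\kappa\sum_r\mathbb E\|\Delta_r\|_\infty^2.\tag{7}$$
This is the $2$-smoothness of the $p$-norm with $p=2\kappa$. Moreover, the mean of $M$ independent centered Euclidean vectors of norm at most $b$ has norm at least $u$ with probability at most $2e^{-Mu^2/(2b^2)}$.

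**Saddle points** [19, Sec. 3]. Consider a convex–concave function on compact convex Euclidean sets of diameter $O(1)$, with unbiased stochastic subgradients of norm $O(1)$. After $T$ steps of projected descent–ascent with step size of order $T^{-1/2}$, the averaged iterates have expected duality gap $O(T^{-1/2})$.

Define
$$\varphi(w)=\min_{x\in\mathcal X}\langle w,\bar g(x)\rangle,\qquad\hat\varphi(w)=\min_{x\in\mathcal X}\langle w,\hat g(x)\rangle .$$

**Lemma 1.** *Let $q$ be convex and $9$-Lipschitz on $\mathcal B$, and let $w_q$ be the dual part of a saddle point of (3). Then*
$$V(q)-\hat V(q)\le\varphi(w_q)-\hat\varphi(w_q).\tag{8}$$
*Suppose also that $\Phi$ is nondecreasing and $1$-Lipschitz, and that $\Phi\le q+\beta$ on $\mathcal B$. Then $T$ refinement steps give, with probability at least $1-\delta$,*
$$\Phi(\bar g(\hat x))\le V(q)+\beta+C/\sqrt T.\tag{9}$$

*Proof.* Since $\max_{w\in\mathcal W}\langle w,u\rangle=2\|[u]_+\|$, the minimax theorem gives
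$$V(q)=\max_{w\in\mathcal W}\Big\{\varphi(w)+\min_{v\in\mathcal B}[q(v)-\langle w,v\rangle]\Big\}.$$
The same identity holds for $\hat V$ and $\hat\varphi$. Evaluating it at $w_q$ proves (8).

For the averaged iterate $(\hat x,\hat v)$,
$$\Phi(\bar g(\hat x))\le\Phi(\hat v)+\|[\bar g(\hat x)-\hat v]_+\|\le\beta+q(\hat v)+2\|[\bar g(\hat x)-\hat v]_+\|.$$
The last two terms exceed $V(q)$ by at most the duality gap. Markov's inequality gives (9). ∎

Below, $P$ denotes expectation over $\xi$, and $\hat P$ denotes the mean over $N$ independent samples.

**Lemma 2.** *Let $u(x;\xi)$ be real and affine in $x$, with $|u|\le2$ on $\mathcal X$ and slope of norm at most $2$. For $0<\lambda\le1$, put*
$$Z=\sup_{x\in\mathcal X}\big\{(P-\hat P)u(x)-\lambda\hat P|u(x)|\big\}-\frac6{\sqrt N}.$$
*Then $\mathbb E\,e^{\lambda NZ/8}\le1$.*

*Proof.* The functions $\psi_t(x)=Pu(x)-u(x;\xi_t)-\lambda|u(x;\xi_t)|$ are concave and $6$-Lipschitz. Apply projected gradient ascent to them with step $1/(6\sqrt N)$. By (4), $NZ\le\sum_t\psi_t(x_t)$, where $x_t$ depends only on $\xi_1,\dots,\xi_{t-1}$.

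Fix $x$ and let $\theta=\lambda/8$ and $v=u+\lambda|u|$. Then $|\theta v|\le1$ and $v^2\le8|u|$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$\log\mathbb E\,e^{\theta\psi_t(x)}\le\theta Pu-\theta Pv+\theta^2Pv^2\le(8\theta^2-\theta\lambda)P|u|=0 .$$
Successive conditioning finishes the proof. ∎

## Appendix B: Intermediate Results

The first lemma shows that exploration reaches a global solution.

**Lemma 3.** *Fix $\tau$, and write $\Phi=\Phi_\tau$ and $\Phi^\star=\min_{\mathcal X}\Phi\circ\bar g$. With probability at least $1-\delta$ over the samples, the following event has probability at least $e^{-Cs^2}$ over the Gaussian vectors of Algorithm 1:*
$$\Phi(\bar g(x_t))-\Phi^\star+\|y_t-\bar g(x_t)\|\le Cs^{-2}\quad\text{for some }t.\tag{10}$$

*Proof.* Let $x^\star$ attain $\Phi^\star$, and put
$$r_t=A(x_t;\xi_t)(x_t-x^\star),\qquad \bar r_t=\bar A(x_t)(x_t-x^\star).$$
We first analyze the *shifted run*, in which $\gamma_t$ is $r_t$ plus an independent standard Gaussian vector. Each sample is still independent of everything preceding its use. Since $\|A\|_F\le1$, we have $\mathbb E\|d_t\|^2\le3^2+1=10$.

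Write $\operatorname{av}$ for the expectation of the average over $t\le s^4$. With $k$ denoting the block containing $t$, define
$$D=\operatorname{av}\|x_t-c_k\|^2,\qquad e_t=\|y_t-\bar g(x_t)\|+\|z_t-\bar\ell(y_t)\|_\infty .$$

*Step 1: tracking.* Both errors in $e_t$ are sums of martingale differences along the chain of links from $x_t$ back to a restart. Every link satisfies $\|y(p)-y(p')\|\le\|p-p'\|$. By orthogonality and (7), a link with batch $b$ therefore contributes at most $C\,\mathbb E\|p-p'\|^2/b$ to $\mathbb Ee_t^2$. The contributions to $\operatorname{av}e_t^2$ are as follows.

- There are at most $s$ links between consecutive iterates. Each has batch $s$ and mean squared length at most $10s^{-4}$. They contribute $Cs^{-4}$.
- One link joins some $x_{t'}$ to $c_k$, where $0\le t-t'<s$. We have $\mathbb E\|x_{t'}-c_k\|^2\le2\mathbb E\|x_t-c_k\|^2+20s^{-2}$. This link contributes $C(Ds^{-2}+s^{-4})$.
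- Each link between centers has batch $s^3$ and serves at most $s^3$ values of $t$. By convexity, $\sum_k\mathbb E\|c_{k+1}-c_k\|^2\le s^2D$. These links contribute $CDs^{-2}$.
- The restart contributes $Cs^{-4}$.

Consequently,
$$\operatorname{av}e_t\le C\sqrt{Ds^{-2}+s^{-4}}\le D/8+Cs^{-2}.\tag{11}$$

*Step 2: descent.* Let $j=j_t$ and $w_t=\nabla\bar\ell_j(y_t)$. Convexity gives $\bar g(x^\star)\ge\bar g(x_t)-\bar r_t$. By A3 and the choice of $j_t$,
$$
\begin{aligned}
\Phi^\star&\ge\bar\ell_j(y_t-\bar r_t)-\tau_j-\|y_t-\bar g(x_t)\|\\
&\ge\bar\ell_j(y_t)-\tau_j-\langle w_t,\bar r_t\rangle-\tfrac12\|\bar r_t\|^2-\|y_t-\bar g(x_t)\|\\
&\ge\Phi(\bar g(x_t))-\langle w_t,\bar r_t\rangle-\tfrac12\|\bar r_t\|^2-2e_t .
\end{aligned}\tag{12}
$$
Since $\xi_t$ and $\zeta_t$ are independent,
$$\mathbb E\langle d_t,x_t-x^\star\rangle=\mathbb E\big[\langle w_t,\bar r_t\rangle+\|r_t\|^2+\langle x_t-c_k,x_t-x^\star\rangle\big].$$
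The last inner product equals
$$\tfrac12\big(\|x_t-c_k\|^2+\|x_t-x^\star\|^2-\|c_k-x^\star\|^2\big).$$
The block average of $\|x_t-x^\star\|^2$ is at least $\|c_{k+1}-x^\star\|^2$. Telescoping over blocks gives
$$\operatorname{av}\langle x_t-c_k,x_t-x^\star\rangle\ge D/2-s^{-2}/2.$$
On the other hand, (4) gives $\operatorname{av}\langle d_t,x_t-x^\star\rangle\le\frac{11}2s^{-2}$. Combining these bounds with (12) and $\mathbb E\|\bar r_t\|^2\le\mathbb E\|r_t\|^2$, we obtain
$$\operatorname{av}\big[\Phi(\bar g(x_t))-\Phi^\star+\tfrac12\|r_t\|^2\big]+D/2\le6s^{-2}+2\operatorname{av}e_t .$$
The bracket is nonnegative, so (11) implies $D\le Cs^{-2}$. Hence
$$\operatorname{av}\big[\Phi(\bar g(x_t))-\Phi^\star+\tfrac12\|r_t\|^2+e_t\big]\le Cs^{-2}.\tag{13}$$

*Step 3: removing the shift.* By Markov's inequality, with probability at least $1-\delta$, the bound (13) holds conditionally on the samples with a larger constant. Fix such samples. Another application of Markov's inequality shows that the shifted run satisfies (10) with probability at least $1/2$. Its relative entropy with respect to the actual run is $\frac12\sum_t\mathbb E\|r_t\|^2\le Cs^2$. Now apply (6). ∎

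Testing $e^{Cs^2}$ candidates by a union bound would cost $s^6$ inner samples. The next lemma reduces this to $s^5$. It also yields Theorem 3.

**Lemma 4.** *Let $\hat g$ be the mean of $N$ samples. Independently of them, fix probability measures $\nu_0,\dots,\nu_Q$ on $\mathbb R^m$ and numbers $\lambda_l>0$ with $\sum_{l=0}^Q\lambda_l\le1/4$. Put $I_{-1}=0$ and*
$$I_l(w)=\inf_{\nu'}\Big\{\mathrm{KL}(\nu'\|\nu_l)+\tfrac12 4^l\,\mathbb E_{w'\sim\nu'}\|w'-w\|^2\Big\}.$$
*With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$\varphi(w)-\hat\varphi(w)\le C2^{-Q}+C\sum_{l=0}^Q\Big(\lambda_l2^{-l}+\frac1{\sqrt N}+\frac{I_{l-1}(w)+I_l(w)+1}{\lambda_lN}\Big).\tag{14}$$

*Proof. Step 1: affine minorants.* Fix $l$ and let $k=4^l$. Given $\omega_1,\dots,\omega_k\in\mathbb R^m$, start from a fixed $x_1$ and define
$$x_{t+1}=\Pi\big(x_t-k^{-1/2}\bar A(x_t)^{\mathsf T}\omega_t\big),$$
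$$a_l(x;\xi)=\frac1k\sum_{t=1}^k\big[g(x_t;\xi)+A(x_t;\xi)(x-x_t)\big].$$
Then $0\le g_i-a_{l,i}\le2G_i$ and $|a_{l,i}|\le2G_i$.

Let $\rho_l=\mathcal N(w,I)^{\otimes k}$ and $\pi_l=\int\mathcal N(w',I)^{\otimes k}\,d\nu_l(w')$ be two laws for $(\omega_t)$. For any $\nu'$, compare $\nu'\otimes\rho_l$ with the joint law of $(w',\omega)$ that defines $\pi_l$. The chain rule and data processing give $\mathrm{KL}(\rho_l\|\pi_l)\le I_l(w)$.

Under $\rho_l$, we have $\mathbb E\|\bar A(x_t)^{\mathsf T}\omega_t\|^2\le5$. Hence (4) shows that, for every $x\in\mathcal X$,
$$\mathbb E_{\rho_l}\langle w,Pa_l(x)\rangle\ge\varphi(w)-3\cdot2^{-l}.\tag{15}$$
Let $\rho$ and $\pi$ be the product laws over all levels.

*Step 2: comparing adjacent levels.* Put $a_{-1}=0$ and $u_l=a_l-a_{l-1}$. Let $Z_{l,i}$ be the variable of Lemma 2 for $u_{l,i}/G_i$ and $\lambda_l$. Define
$$\Lambda_{l,i}=\big[\log\mathbb E_\pi e^{\lambda_lNZ_{l,i}/8}\big]_+,\qquad\Lambda_l=\Big(\sum_iG_i^2\Lambda_{l,i}^2\Big)^{1/2}.$$
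These depend on the sample but not on $w$. By Lemma 2, Fubini's theorem and Markov's inequality, $\Pr(\Lambda_{l,i}>a)\le e^{-a}$. Thus $\mathbb E\Lambda_l\le\sqrt2$, and with probability at least $1-\delta$,
$$\sum_l\frac{\Lambda_l}{\lambda_lN}\le C\sum_l\frac1{\lambda_lN}.\tag{16}$$

The variable $Z_{l,i}$ involves only levels $l-1$ and $l$. Apply (5) on those levels, multiply by $w_iG_i$, and sum over $i$. By Cauchy–Schwarz, for all $w\in\mathcal W$ and $x\in\mathcal X$,
$$\mathbb E_\rho\langle w,(P-\hat P)u_l(x)\rangle\le\lambda_l\,\mathbb E_\rho\langle w,\hat P|u_l(x)|\rangle+R_l,\tag{17}$$
where
$$R_l=\frac{12}{\sqrt N}+\frac{16\,(I_{l-1}(w)+I_l(w)+\Lambda_l)}{\lambda_lN}.$$

*Step 3: summation.* Fix $w$ with $\Delta:=\varphi(w)-\hat\varphi(w)\ge0$, and let $x$ attain $\hat\varphi(w)$. Put
$$b_l=\mathbb E_\rho\langle w,(P-\hat P)a_l(x)\rangle,\qquad b=\max\{0,b_0,\dots,b_Q\}.$$
By (15),
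$$0\le\mathbb E_\rho\langle w,\hat P(g-a_l)(x)\rangle\le-\Delta+3\cdot2^{-l}+b_l.\tag{18}$$
For $l\ge1$ we have $|u_l|\le(g-a_l)+(g-a_{l-1})$. Therefore
$$\mathbb E_\rho\langle w,\hat P|u_l(x)|\rangle\le9\cdot2^{-l}+2b.$$
This also holds for $l=0$, since $\langle w,|a_0|\rangle\le4$.

The left side of (17) is $b_l-b_{l-1}$. Summing up to any level gives
$$b\le9\sum_l\lambda_l2^{-l}+b/2+\sum_lR_l .$$
Finally, (18) gives $\Delta\le3\cdot2^{-Q}+b$. Together with (16), this proves (14). ∎

## Appendix C: Proof of Theorem 1

Each of the six probabilistic statements below is used with failure probability $\delta/6$.

Since $|F|\le2$, some grid point satisfies $F_\epsilon\le\tau^\star\le F_\epsilon+s^{-2}$. For this point, $\min_{\mathcal X}\Phi_{\tau^\star}\circ\bar g\le0$. First, the samples satisfy the conclusion of Lemma 3 at level $\tau^\star$. Second, if $C_0$ is large enough, some run at that level satisfies (10). The list then contains a pair $(\tau^\star,y^\circ)$, with an associated iterate $x^\circ$, such that
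$$\Phi_{\tau^\star}(\bar g(x^\circ))\le Cs^{-2},\qquad\|y^\circ-\bar g(x^\circ)\|\le Cs^{-2}.\tag{19}$$
The list has at most $e^{Cs^2}$ entries. Condition on the exploration stage.

Third, the vector Hoeffding inequality and a union bound give, for all listed $y$ and all $j$,
$$|\hat\ell_j(y)-\bar\ell_j(y)|+\|\nabla\hat\ell_j(y)-\nabla\bar\ell_j(y)\|\le Cs^{-2}.\tag{20}$$
By smoothness, each function (2) then satisfies $\Phi_\tau\le q+Cs^{-2}$ on $\mathcal B$. It is also $9$-Lipschitz there.

Fourth, Chebyshev's inequality gives $\|\hat g(x^\circ)-\bar g(x^\circ)\|\le Cs^{-5/2}$. Evaluate the empirical version of (1) at $(x^\circ,y^\circ)$. By (19) and (20), the pair $(\tau^\star,y^\circ)$ has $\hat V(q)\le Cs^{-2}$. For large $C_1$ it passes the test, so the selected level satisfies $\tau\le\tau^\star$.

Fifth, we control all the values $\hat V(q)$. The vectors $w_q$ are independent of the samples defining $\hat g$. In Lemma 4, let every $\nu_l$ put mass $1/2$ at zero and spread mass $1/2$ uniformly over these vectors. Taking $\nu'$ to be a point mass at $0$ or at $w_q$ shows that
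$$I_l(w_q)\le C\min\{4^l,s^2\}.$$
Choose
$$N=s^5,\qquad2^Q=s^2,\qquad\lambda_l=\tfrac1{16}\,2^{l/2}\min\{2^l,s\}\,s^{-5/2}.$$
Since $\sum_l2^{l/2}\le4s$, we have $\sum_l\lambda_l\le1/4$. By (8) and (14), every listed $q$ satisfies
$$V(q)-\hat V(q)\le Cs^{-2}+Cs^{-5/2}\sum_{l=0}^Q\Big(1+2^{-l/2}\min\{2^l,s\}\Big)\le Cs^{-2}.$$
In the last step, the nonconstant summands decay geometrically on both sides of $2^l=s$, and $Q+1\le C\sqrt s$.

Sixth, (9) applied to the selected pair gives
$$\Phi_\tau(\bar g(\hat x))\le\epsilon/4+Cs^{-2}.$$
None of these constants depends on $C_1$. Choose $C_1$ so that the right side and $s^{-2}$ are both at most $\epsilon/2$. Then $L_j(\hat x)\le-\epsilon/2$ for every $j\ge1$, and $F(\hat x)\le\tau^\star+\epsilon/2\le F_\epsilon+\epsilon$.

The algorithm uses $O(s^5)$ inner samples and $O(s^6+\kappa s^5)$ outer samples. Each $\hat V(q)$ can be computed to accuracy $s^{-2}$ by $O(s^4)$ subgradient steps. Hence there are at most $\kappa e^{Cs^2}$ oracle calls. ∎

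## Appendix D: Proof of Theorem 2

It suffices to satisfy A1–A3 with absolute constants in place of $1$, since rescaling changes $\epsilon$ by an absolute factor.

**Common construction.** Let $n=\lfloor1/\epsilon\rfloor$ and $\sigma=n^{-1/2}$, and let $\mathcal X$ be the unit ball of $\mathbb R^n$. Greedy selection and Hoeffding's inequality give a set $\mathcal C\subset\{\pm\sigma\}^n$ with $|\mathcal C|\ge e^{n/8}$ and $\langle v,v'\rangle\le1/2$ for distinct elements. Put
$$b_v(x)=8\big[\langle v,x\rangle-\tfrac78\big]_+ .$$
Since $\|v+v'\|\le\sqrt3<7/4$, at most one $b_v$ is positive at any $x\in\mathcal X$. Every subsum of the $b_v$ is thus convex and $8$-Lipschitz on $\mathcal X$, with values in $[0,1]$.

Use the $4n$ deterministic inner functions
$$p_i^\pm(x)=\pm\sigma x_i,\qquad d_i^\pm(x)=\sigma\sum_{v\in\mathcal C:\ \pm v_i>0}b_v(x).$$
They satisfy A2 with $\sum_iG_i^2\le130$. We use the same letters for the arguments of the outer functions. The linear form $H=\sigma\sum_i(p_i^++p_i^-)$ vanishes on the range of the inner map.

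Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi(a)=0$ for $a\ge64^{-2}$. Define
$$\ell_1=\frac1n\Big(1-2\sum_{v\in\mathcal C}\chi\big(\|p^+/\sigma-v\|^2\big)\Big)+KH .$$
The summands have disjoint supports. The first term therefore has gradient norm $O(\sigma)$ and Hessian norm $O(1)$. For a large absolute constant $K$, the function $\ell_1$ is nondecreasing and satisfies A3.

We have $L_1(v)=-1/n\le-\epsilon$ for each $v\in\mathcal C$. Every feasible $x$ lies within distance $1/64$ of a unique $v$, and then $b_v(x)\ge7/8$. We say that such an $x$ *belongs to* $v$.

Fix also a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1/2,\infty)$. The instances below are indexed by an unknown, uniformly distributed $v^\star\in\mathcal C$.

**(a)** Add the inner function $h(x;\xi)=\frac18\sum_v\xi_vb_v(x)$. Here the $\xi_v$ are independent Bernoulli variables with means $\sigma-16\epsilon\mathbf 1\{v=v^\star\}$.

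Let $T:\mathbb R\to[-2,2]$ have bounded first and second derivatives and equal the identity on $[-1,1]$. Set
$$\ell_0=h+\frac1n\sum_{i=1}^n\sum_{\pm}S(d_i^\pm/\sigma)\big(2\mp T(p_i^+/\sigma)\big)+KH .$$
The double sum, with its factor $1/n$, is nondecreasing in $d$. Its partial derivatives are $O(\sigma)$, and its Hessian is block diagonal with bounded blocks. Thus A3 holds for large $K$.

If $x$ belongs to $v$, then $S(d_i^\pm/\sigma)=\mathbf 1\{\pm v_i>0\}$. Hence
$$
\begin{aligned}
F(x)&=\mathbb E[\xi_v]\big(\langle v,x\rangle-\tfrac78\big)+2-\sigma\langle v,x\rangle\\
&=2-\tfrac78\sigma-16\epsilon\big(\langle v,x\rangle-\tfrac78\big)\mathbf 1\{v=v^\star\}.
\end{aligned}
$$
It follows that $F_\epsilon=F^\star=2-\frac78\sigma-2\epsilon$, and that every $\epsilon$-solution belongs to $v^\star$.

Let the reference law have all means equal to $\sigma$. One sample has relative entropy at most
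$$\frac{(16\epsilon)^2}{\sigma(1-\sigma)}\le512\,\epsilon^2\sqrt n$$
with respect to it. By Fano's inequality, identifying $v^\star$ with probability $1/2$ from $N$ samples requires
$$512\,N\epsilon^2\sqrt n+\log2\ge n/16.$$
Therefore $N\ge c\epsilon^{-5/2}$.

**(b)** Omit $h$, so that the inner map is known. Let $e_v=([v]_+,[-v]_+)\in\mathbb R^{2n}$. These are nonnegative unit vectors with pairwise inner products at most $3/4$. If $x$ belongs to $v$, then $d(x)=b_v(x)e_v$.

Let the $\zeta_v$ be independent Bernoulli variables with means $\frac12-2\epsilon\mathbf 1\{v=v^\star\}$. Define
$$\mu_\zeta(d)=\max_{v}\ \zeta_v\big[\langle e_v,d\rangle-\tfrac34\big]_+,\qquad\tilde\mu_\zeta(d)=\min_{d'}\big\{\mu_\zeta(d')+4\|d-d'\|^2\big\}.$$
The Moreau envelope $\tilde\mu_\zeta$ is nonnegative, nondecreasing and $1$-Lipschitz, and its gradient is $8$-Lipschitz. It satisfies $\mu_\zeta-\frac1{16}\le\tilde\mu_\zeta\le\mu_\zeta$. Thus $\ell_0=S(8\tilde\mu_\zeta(d))$ satisfies A3.

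Suppose $x$ belongs to $v$. Then $\mu_\zeta(d(x))$ is zero if $\zeta_v=0$, and at least $1/8$ if $\zeta_v=1$. Hence $\ell_0=\zeta_v$ and $F(x)=\mathbb E\zeta_v$. Again $F_\epsilon=F^\star$, and every $\epsilon$-solution belongs to $v^\star$.

One outer sample has relative entropy at most $16\epsilon^2$ with respect to fair coins. Fano's inequality gives $N\ge cn/\epsilon^2$, which is of order $\epsilon^{-3}$.

**(c)** Use the instances of (a), choosing the zero subgradient of $b_v$ wherever $b_v=0$. A call at $x$ then depends on $\xi_v$ only if $b_v(x)>0$. We can couple the run on instance $v^\star$ with the run under the reference law so that they agree until a call has $b_{v^\star}(x)>0$.

If there are at most $M$ calls, then the calls and the output of the reference run make at most $M+1$ of the functions $b_v$ positive. The average success probability is therefore at most $(M+1)/|\mathcal C|$. Hence $M\ge e^{n/8}/2-1$. ∎

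## Appendix E: Proof of Theorem 3

Without constraints, the outer gradients at nearly optimal points have a much smaller cost $I_l$ in Lemma 4.

**Lemma 5.** *There are measures $\nu_l$, depending only on the problem, with the following property. Suppose $v\ge\bar g(x^\circ)$ for some $x^\circ\in\mathcal X$, and*
$$f(v)\le F^\star+\Gamma,\qquad\|w-\nabla f(v)\|\le4\sqrt\Gamma.$$
*Then $I_l(w)\le25\,(4^l\Gamma+3\cdot2^l)$ for every $l\ge0$.*

*Proof.* Let $k=4^l$. From a fixed $x_1$, run
$$x_{t+1}=\Pi\big(x_t-k^{-1/2}\bar A(x_t)^{\mathsf T}(w_t+\gamma_t)\big),\qquad w_t=\nabla f(\bar g(x_t)),$$
with independent standard Gaussian $\gamma_t$. Let $\nu_l$ be the law of $w_t$ at a uniformly chosen $t\le k$. Let $\nu'$ be the corresponding law when $\gamma_t$ is shifted by $r_t=\bar A(x_t)(x_t-x^\circ)$.

Write $\operatorname{av}$ for the expected average in the shifted run. By (4),
$$\operatorname{av}\langle w_t+r_t,r_t\rangle\le3/\sqrt k.$$
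Put $p_t=\bar g(x_t)-r_t$. Then $p_t\le\bar g(x^\circ)\le v$. By monotonicity, smoothness and $f(\bar g(x_t))\ge F^\star$,
$$0\le f(v)-f(p_t)\le\Gamma+\langle w_t,r_t\rangle+\tfrac12\|r_t\|^2 .$$
Therefore
$$\operatorname{av}\big[f(v)-f(p_t)+\tfrac12\|r_t\|^2\big]\le\Gamma_k:=\Gamma+3/\sqrt k.\tag{21}$$
In particular, data processing gives $\mathrm{KL}(\nu'\|\nu_l)\le k\Gamma_k$.

The function $\psi(u)=f(u+v-p_t)-f(u)$ is nonnegative on $\mathbb R^m$ and has a $2$-Lipschitz gradient. Hence $\|\nabla\psi\|^2\le4\psi$. Evaluating this at $p_t$ gives
$$\|w_t-\nabla f(v)\|^2\le2\|r_t\|^2+8\big(f(v)-f(p_t)\big).$$
By (21), $\operatorname{av}\|w_t-w\|^2\le16\Gamma_k+32\Gamma\le48\Gamma_k$. Thus $I_l(w)\le25k\Gamma_k$. ∎

We now prove the theorem. The function $q(v)=f(v)+\|v-\hat y\|^2$ is strongly convex, majorizes $f$, and is $9$-Lipschitz on $\mathcal B$. By (9), it suffices to bound $\Gamma:=V(q)-F^\star$.

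Let $(x^\circ,v^\circ;w)$ be a saddle point of (3). The unconstrained minimizer of $q(v)-\langle w,v\rangle$ satisfies $2(v-\hat y)=w-\nabla f(v)$, so its norm is at most $5/2$. It therefore equals $v^\circ$, and
$$w=\nabla f(v^\circ)+2(v^\circ-\hat y).$$

Let $v=v^\circ+[\bar g(x^\circ)-v^\circ]_+$ and $a=\|v-v^\circ\|\le4$. Then $v\ge\bar g(x^\circ)$ and $F^\star\le f(v)\le f(v^\circ)+a$. Since $V(q)=q(v^\circ)+2a$,
$$\Gamma\ge\big(f(v)-F^\star\big)+\|v^\circ-\hat y\|^2+a .$$
All three terms are nonnegative. Consequently $f(v)\le F^\star+\Gamma$, and
$$\|w-\nabla f(v)\|\le2\|v^\circ-\hat y\|+a\le2\sqrt\Gamma+2\sqrt a\le4\sqrt\Gamma .$$
So Lemma 5 applies to $w$. Although $w$ depends on the sample, the measures $\nu_l$ do not, and Lemma 4 holds uniformly in $w$.

Let $\alpha\in(0,1/8]$ be a constant to be chosen. We may assume $\alpha\sqrt N\ge1$, since otherwise the claim follows from $F(\hat x)-F^\star\le1$. Take the largest $Q$ with $2^Q\le\alpha\sqrt N$, and set $\lambda_l=2^l/\sqrt N$. Then $\sum_l\lambda_l\le1/4$. By (8), (14) and Lemma 5,
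$$V(q)-\hat V(q)\le C\Big(\frac1{\alpha\sqrt N}+\frac{\log N}{\sqrt N}+\alpha\Gamma\Big),$$
where $C$ does not depend on $\alpha$.

Let $x^\star$ minimize $F$. By the choice of $x'$ and Chebyshev's inequality,
$$\hat V(q)\le f(\hat y)\le f(\hat g(x^\star))\le F^\star+C/\sqrt N.$$
Add the last two displays and choose $\alpha$ with $C\alpha\le1/2$. This gives $\Gamma\le C\log N/\sqrt N$. Using failure probability $\delta/3$ in Lemma 4, in Chebyshev's inequality and in (9) completes the proof. ∎
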